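# An Inertial Proximal Method with Doubled Kurdyka–Łojasiewicz Rate Exponents for Nonconvex Semialgebraic Optimization with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial terms are added to nonconvex splitting methods to make them faster, but the Kurdyka–Łojasiewicz (KL) rates proved for these methods are the same as without inertia. We construct an inertial method that doubles the exponents of these rates. The objective is bounded below and is the sum of a proper lower semicontinuous function and a function with $L$-Lipschitz gradient. Both are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. No convexity is assumed. The method uses proximal steps, gradients and function values. It finds an $\varepsilon$-critical point within $C_0+\tilde O(1+\sqrt{L\Delta}/\varepsilon)$ evaluations, where $\Delta$ is the decrease of the objective and $C_0$ depends only on the definable family containing the problem. If its outputs for the tolerances $2^{-i}$ have a cluster point with KL exponent $\alpha\in(1/2,1)$, they converge to it, and the objective error after $N$ evaluations is $\tilde O(N^{-2/(2\alpha-1)})$. The standard rate is $O(N^{-1/(2\alpha-1)})$. The proof rests on a Lipschitz version of the Łojasiewicz inequality. We apply the results to signal recovery and SCAD problems.

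**Keywords:** convergence rate; nonconvex optimization; inertial term; Kurdyka–Łojasiewicz inequality; Lipschitz selection

**MSC:** 90C26; 65K05; 14P10

## 1. Introduction

Many models in signal processing and statistics are both nonconvex and nonsmooth. For instance, Xu et al. [1] recovered sparse signals by solving

$$\min\ \kappa\sum_{i=1}^n|x_i|^{1/2}+\frac12\|Ax-b\|^2,\tag{1}$$

where $\kappa>0$. To reduce bias in variable selection, Fan and Li [2] introduced the smoothly clipped absolute deviation (SCAD) penalty $\rho$, recalled in Section 4, which leads to

$$\min\ \sum_{i=1}^n\rho(|x_i|)+\frac12\|Ax-b\|^2.\tag{2}$$

Both models are instances of the two-block problem

$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax+y=b,\tag{3}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous and $g$ has a Lipschitz gradient. We write $G(x)=g(b-Ax)$ and $\Phi=f+G$, and we let $L>0$ be a Lipschitz constant of $\nabla G$.

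A standard tool for (3) is the alternating direction method of multipliers (ADMM). Li and Pong [3] and Guo et al. [4] proved its convergence by means of the Kurdyka–Łojasiewicz (KL) inequality. The rates that this inequality provides go back to Attouch and Bolte [5]; see also Frankel et al. [6]. If the limit $x^*$ has KL exponent $\alpha\in(1/2,1)$, they take the form

$$\Phi(x^N)-\Phi(x^*)=O\big(N^{-\frac1{2\alpha-1}}\big),\qquad \|x^N-x^*\|=O\big(N^{-\frac{1-\alpha}{2\alpha-1}}\big).\tag{4}$$

Inertia is the usual way to speed up such methods. Ochs et al. [7] and Li and Lin [8] added it to nonconvex proximal gradient methods. Wang et al. [9] extrapolated along the proximal residual. Li, Lan and Lin [10] applied this rule,

$$\bar x^k=x^k+\theta(x^k-\bar x^{k-1}),\tag{5}$$

symmetrically to both blocks of (3). They reported that the resulting algorithm, NIP-ADMM, needs fewer iterations on (1) and (2). None of these works improves (4), and Section 4.3 shows that (4) is sharp for NIP-ADMM.

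Faster rates are known under additional structure. Roulet and d'Aspremont [11] obtained the doubled objective exponent for convex problems, and Hinder et al. [12] accelerated smooth quasar-convex minimization. Carmon et al. [13] exploited a Lipschitz Hessian. Kassing and Weissmann [14] proved local acceleration for smooth Polyak–Łojasiewicz functions, and Davis et al. [15] treated smooth functions with fourth-order growth. In the opposite direction, Yue et al. [16] and Hamaguchi et al. [17] ruled out dimension-free acceleration for Polyak–Łojasiewicz functions and for deterministic methods on constrained quadratic problems, respectively. To our knowledge, no published result improves (4) for general nonsmooth nonconvex semialgebraic problems.

We give such a result. Our method extrapolates along the sum of the residuals in (5), selects $\theta$ by bisection, and uses nested proximal terms when progress stalls. Suppose that $\Phi$ is bounded below and that $f$ and $g$ are semialgebraic. Then:

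- The classical bound $O(1+L\Delta/\varepsilon^2)$ for finding an $\varepsilon$-critical point is replaced by its square root, up to logarithms and an additive constant (Theorem 2). That constant depends on the dimension and on the algebraic form of the problem, but not on its coefficients.
- If the outputs have a cluster point, they converge, and both exponents in (4) are doubled, up to logarithms (Theorem 3). In particular, the objective error is $o(N^{-2})$. The method does not need to know $\alpha$.

The main tool is Theorem 1. It states that, away from a bounded number of short intervals of levels, a semialgebraic function increases along a Lipschitz vector field. This field plays the role that $x-x^*$ plays in convex optimization. Related fields and isotopies occur in Lipschitz stratification [18] and in bi-Lipschitz contact equivalence [19]. Our proof combines Kurdyka's idea of following a curve of worst points [20] with the selection theorem of Fefferman and Shvartsman [21].

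Section 2 collects the results that we use. Section 3 presents the algorithm and its analysis. Section 4 treats the applications, and Section 5 concludes.

## 2. Preliminaries

We write $\hat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials. A vector $r$ is a *supergradient* of $H$ at $p$ if

$$H(p')\le H(p)+\langle r,p'-p\rangle+o(\|p'-p\|).$$

The notation $\tilde O$ hides powers of logarithms.

**Definition 1.** A point $x$ is *$\varepsilon$-critical* if $\operatorname{dist}(0,\partial\Phi(x))\le\varepsilon$. Equivalently, $y=b-Ax$ and $\lambda=-\nabla g(y)$ satisfy

$$\operatorname{dist}(0,\partial f(x)+A^T\lambda)\le\varepsilon,\qquad \nabla g(y)+\lambda=0,\qquad Ax+y=b.$$

**Definition 2** ([22])**.** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable*, with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

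A function is definable if its graph is. A family $\{H_\tau\}$, indexed by a definable set, is definable if $(\tau,p)\mapsto H_\tau(p)$ is. The structure is *polynomially bounded* if every definable $u:\mathbb R\to\mathbb R$ satisfies $u(R)=O(R^k)$ as $R\to+\infty$, for some $k$.

Throughout, "definable" refers to one fixed polynomially bounded o-minimal structure. The semialgebraic sets and the globally subanalytic sets are examples.

**Proposition 1** ([22])**.** *The following properties hold.*

(i) *A set described by a first-order formula involving definable sets is definable.*

(ii) *A definable function $\mathbb R\to\mathbb R$ is $C^1$ outside a finite set.*

(iii) *The sets in a definable family have a uniformly bounded number of connected components.*

(iv) *(Definable choice) For a definable family of nonempty sets $Y_\tau$, there is a definable map $\tau\mapsto y(\tau)\in Y_\tau$.*

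**Lemma 1** ([20,23])**.** (KL inequality) *Let $\Phi$ be proper, lower semicontinuous and definable, and let $x^*\in\operatorname{dom}\Phi$. There are $\alpha\in[1/2,1)$, $M>0$, $\varsigma>0$ and a neighborhood $U$ of $x^*$ such that*

$$(\Phi(x)-\Phi(x^*))^\alpha\le M\operatorname{dist}(0,\partial\Phi(x))\tag{6}$$

*whenever $x\in U$ and $0<\Phi(x)-\Phi(x^*)<\varsigma$.*

We call any such $\alpha$ a *KL exponent* at $x^*$.

**Lemma 2** ([21])**.** (Lipschitz selection) *For every $n$ there is $\Gamma\ge1$ with the following property. Let a nonempty compact convex set $\mathcal K(p)\subset\mathbb R^n$ be given for each point $p$ of a metric space, and let $\Lambda>0$. If the restriction of $\mathcal K$ to every set of at most $2^n$ points has a $\Lambda$-Lipschitz selection, then $\mathcal K$ has a $\Gamma\Lambda$-Lipschitz selection.*

## 3. Algorithm and Convergence Analysis

The augmented Lagrangian of (3) is

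$$L_\beta(x,y,\lambda)=f(x)+g(y)+\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2.$$

**Assumption 1.**

(i) The function $f$ is proper and lower semicontinuous, $\nabla G$ is $L$-Lipschitz, and $\inf\Phi>-\infty$.

(ii) The pair $(f,G)$ belongs to a fixed definable family $\mathcal F$ of pairs satisfying (i). The constant $L$ may vary within the family, and the family may consist of a single pair.

We divide $f$, $g$ and $\varepsilon$ by $2L$. This leaves $\sqrt{L\Delta}/\varepsilon$ and $\varepsilon/L$ unchanged and adds one parameter to $\mathcal F$. Hence, **in the algorithms and proofs, $L=1/2$**. Put

$$h(x)=\tfrac12\|x\|^2-G(x),\qquad P=\nabla h,\qquad D_h(u,x)=h(u)-h(x)-\langle P(x),u-x\rangle.$$

Then $P$ is a $\frac32$-Lipschitz bijection with a $2$-Lipschitz inverse, and

$$\tfrac14\|u-x\|^2\le D_h(u,x)\le\tfrac34\|u-x\|^2.$$

Given $\bar x$, let $\bar y=b-A\bar x$, $\bar\lambda=-\nabla g(\bar y)$ and $S=I-\beta A^TA$, where $\beta\|A\|^2\le1$. The objective of the $x$-subproblem in [10] becomes

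$$\begin{aligned}L_\beta(u,\bar y,\bar\lambda)+\tfrac12\|u-\bar x\|_S^2&=f(u)+G(\bar x)+\langle\nabla G(\bar x),u-\bar x\rangle+\tfrac12\|u-\bar x\|^2\\&=\Phi(u)+D_h(u,\bar x).\end{aligned}\tag{7}$$

It has a minimizer by Assumption 1(i), and its minimizers are the proximal points of $f$ at $p=P(\bar x)$. Let $x^+$ be any of them, and define

$$E(p)=\tfrac14\big(\Phi(x^+)+D_h(x^+,\bar x)\big),\qquad r(p)=\tfrac14(\bar x-x^+).\tag{8}$$

Thus $4E$ is the forward–backward envelope [24], written in the variable $p$. We call $H$ *admissible* if it is a finite sum

$$H=E+\sum_i\frac{\sigma_i}2\|\cdot-a_i\|^2,\qquad \sigma_i\ge0,\quad\sum_i\sigma_i\le\frac12,$$

and we then set $r_H(p)=r(p)+\sum_i\sigma_i(p-a_i)$.

Each point $p$ is stored together with $\bar x=P^{-1}(p)$. To move from $p$ by a vector $v$ without inverting $P$, take the gradient steps $z^0=\bar x$ and $z^{i+1}=p+v+\nabla G(z^i)$. We have $z^1-z^0=v$, and $p+v-P(z^i)=z^{i+1}-z^i$ shrinks by a factor of at least two at each step. Therefore the *move of depth $i$*, defined by $p\oplus v=P(z^i)$, satisfies

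$$\|(p\oplus v)-p-v\|\le2^{-i}\|v\|.\tag{9}$$

An *evaluation* is either one proximal point of $f$ together with its value, or the value and gradient of $G$ at one point. All evaluations are counted below, including those in moves and bisections.

---

**Algorithm 1.** Inertial run, $\mathrm{Run}(H,p,T)$

**Initialization:** Let $p_0=p$, $v_0=0$ and $\ell=\lceil\log_2(4T)\rceil$. Use moves of depth $2\ell+1$.

**For** $t=0,\dots,T-1$:

1° Compute $q_t=p_t\oplus v_t$ and $\omega_t=\max\{0,H(p_t)-H(q_t)\}$.

2° Set $[\theta,\theta']=[0,1]$ and repeat the following $\ell$ times. Let $s$ be the midpoint. If $H(p_t\oplus sv_t)\le H(p_t)-s\omega_t$, set $\theta=s$; otherwise set $\theta'=s$.

3° Set $\bar p_t=p_t\oplus\theta v_t$, $r_t=r_H(\bar p_t)$ and $v_{t+1}=v_t-r_t$.

4° Let $p_{t+1}$ be whichever of $q_t$ and $\bar p_t\oplus(-r_t)$ has the smaller value of $H$.

**Output:** $p_T$.

---

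**Algorithm 2.** Nested proximal terms, $\mathrm{Descend}(H,a,j)$, for a fixed integer $B\ge2$ and a fixed $\gamma>0$

**If** $j=0$: when $\|r_H(a)\|\le2\gamma$, *halt* all active calls at the point $a$. Otherwise return $a\oplus(-r_H(a))$, using a move of depth one.

**If** $j\ge1$: set $H'=H+\frac12B^{-2j}\|\cdot-a\|^2$ and $p=a$. **While** $H(p)>H(a)-\gamma^2B^{2j}$:

1° Compute $q=\mathrm{Run}(H',p,2B^{j+1})$.

2° If $H'(q)>H'(p)-\gamma^2B^{2j-2}$, replace $q$ by $\mathrm{Descend}(H',p,j-1)$.

3° Set $p=q$.

When the loop ends, return $p$.

---

**Algorithm 3.** Main method, $\mathrm{Solve}(x^0,\varepsilon)$

**Initialization:** Let $p=P(x^0)$.

**For** $J=2,3,\dots$: replace $p$ by $\mathrm{Descend}(E,p,J)$ with $B=J$ and $\gamma=\varepsilon/(18J)$, until a halt occurs.

**Output:** the point $x^+$ computed in the halting test.

---

**Remark 1.**

(i) Every function passed to Algorithms 1 and 2 is admissible, since $\sum_{j\ge1}B^{-2j}\le1/3$.

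(ii) For $H=E$, the vector $4v_t$ is the sum of the past residuals $x^+-\bar x$, whereas (5) uses only the last one. Unlike NIP-ADMM, the method uses function values and determines $y$ and $\lambda$ from $x$.

(iii) Bisection for an inertial parameter was used in [12]. Accumulating proximal terms is an idea of Allen-Zhu [25].

Assumption 1(i) is in force in Lemmas 3, 4, 6 and 7.

**Lemma 3.** *In the notation of (8),*

$$\Phi(x^+)\le4E(p)\le\Phi(\bar x),\qquad \operatorname{dist}(0,\partial\Phi(x^+))\le6\|r(p)\|.\tag{10}$$

*For admissible $H$, all $p,p'$, and moves of depth at least one,*

$$H(p')\le H(p)+\langle r_H(p),p'-p\rangle+\tfrac12\|p'-p\|^2,\tag{11}$$

$$H\big(p\oplus(-r_H(p))\big)\le H(p)-\tfrac13\|r_H(p)\|^2.\tag{12}$$

**Proof.** The bounds on $E$ follow from $D_h\ge0$ and from testing $u=\bar x$ in (7). Optimality in (7) gives $P(\bar x)-P(x^+)\in\hat\partial\Phi(x^+)$. This vector has norm at most $\frac32\|\bar x-x^+\|=6\|r(p)\|$.

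Let $h^*$ be the conjugate of $h$. Then $D_h(u,P^{-1}(p))=h(u)+h^*(p)-\langle p,u\rangle$, and $\nabla h^*=P^{-1}$ is $2$-Lipschitz. Testing $u=x^+$ in the subproblem at $p'$ gives

$$4E(p')\le4E(p)+\langle\bar x-x^+,p'-p\rangle+\|p'-p\|^2.$$

Dividing by four and adding the proximal terms proves (11).

Finally, (9) gives $p\oplus(-r_H(p))=p-r_H(p)+e$ with $\|e\|\le\frac12\|r_H(p)\|$. By (11), the value at this point is at most $H(p)-\frac12\|r_H(p)\|^2+\frac12\|e\|^2$, which proves (12). $\square$

The next lemma shows that the inertial vector can grow only if the objective decreases.

**Lemma 4.** *Let $H$ be admissible. In Algorithm 1, $H(p_{t+1})\le H(\bar p_t)\le H(p_t)$. If $H(p_0)-H(p_T)\le\eta$, then*

$$\|v_t\|\le4\sqrt\eta\quad(0\le t\le T),\qquad \|\bar p_t-\bar p_{t-1}\|\le10\sqrt\eta\quad(1\le t<T).\tag{13}$$

**Proof.** Let $\zeta=2^{-\ell}\le1/(4T)$. By (9), every move has relative error at most $\zeta^2/2\le1/32$.

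Put $\psi(s)=H(p_t\oplus sv_t)+s\omega_t$. Then $\psi(0)=H(p_t)\le\psi(1)$, and the bisection preserves

$$\psi(\theta)\le\psi(0)\le\psi(\theta').$$

In particular, $H(\bar p_t)\le H(p_t)$. Step 4° and (12) give $H(p_{t+1})\le H(\bar p_t)$ and

$$\delta_t:=H(p_t)-H(p_{t+1})\ge\max\{\omega_t,\tfrac13\|r_t\|^2\}.\tag{14}$$

At the end of the bisection, $\theta'-\theta=\zeta$. Hence $(p_t\oplus\theta'v_t)-\bar p_t=\zeta v_t+e$ with $\|e\|\le\zeta^2\|v_t\|$. By (11),

$$0\le\psi(\theta')-\psi(\theta)\le\zeta\omega_t+\langle r_t,\zeta v_t+e\rangle+\tfrac12\|\zeta v_t+e\|^2.$$

Dividing by $\zeta$ and using $\zeta+(1+\zeta)^2\le2$, we get

$$-\langle r_t,v_t\rangle\le\omega_t+\zeta\|r_t\|\|v_t\|+\tfrac\zeta2(1+\zeta)^2\|v_t\|^2\le\omega_t+\tfrac12\|r_t\|^2+\zeta\|v_t\|^2.$$

Together with (14), this yields

$$\|v_{t+1}\|^2\le(1+2\zeta)\|v_t\|^2+2\omega_t+2\|r_t\|^2\le(1+2\zeta)\|v_t\|^2+8\delta_t.$$

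Since $v_0=0$, $(1+2\zeta)^T<2$ and $\sum_t\delta_t\le\eta$, we obtain $\|v_t\|^2\le16\eta$.

Also $\|r_t\|\le\sqrt{3\eta}$ by (14). It follows from (9) that $\|\bar p_t-p_t\|\le5\sqrt\eta$ and, for either choice in step 4°, that $\|p_{t+1}-\bar p_t\|\le5\sqrt\eta$. This proves (13). $\square$

We now use definability to show that the inertial vector must grow, except at a few levels.

**Lemma 5.** *Let $\{u_\tau\}$ be a definable family of functions $\mathbb R\to\mathbb R$. There is an integer $m$ such that, for every $\tau$ and every $\delta>0$, the function $u_\tau$ is differentiable and satisfies $|u_\tau'|\le|u_\tau|/\delta$ outside a union of at most $m$ intervals of length $\delta$.*

**Proof.** Let $Y_{\tau,\delta}$ be the open set of points near which $u_\tau$ is $C^1$ and at which $0<|u_\tau|<\delta|u_\tau'|$. Any other point at which the conclusion fails is either an isolated zero of $u_\tau$ or a point near which $u_\tau$ is not $C^1$. By Proposition 1, the number of such points and the number of components of $Y_{\tau,\delta}$ are uniformly bounded. It remains to bound the lengths of the components by a fixed multiple of $\delta$.

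Suppose that no such bound exists. Then for every $R>0$ there are $\tau,\delta,c$ with $[c,c+R\delta]\subset Y_{\tau,\delta}$. Choose them definably in $R$. On this interval, $u_\tau'/u_\tau$ is continuous and exceeds $1/\delta$ in absolute value, so it has constant sign. Integration gives

$$\max\left\{\frac{u_\tau(c+R\delta)}{u_\tau(c)},\ \frac{u_\tau(c)}{u_\tau(c+R\delta)}\right\}\ge e^R.$$

The left side is a definable function of $R$. This contradicts polynomial boundedness. $\square$

**Theorem 1.** (Lipschitz Łojasiewicz inequality) *Let $\{H_\tau\}$ be a definable family of functions $\mathbb R^n\to\mathbb R$. There is an integer $\nu_0$ with the following property. For every $\tau$, $a\in\mathbb R^n$ and $d>0$, there is a set $Z\subset\mathbb R$, covered by at most $\nu_0$ intervals of length $d$, such that every $c\notin Z$ admits a $(1/d)$-Lipschitz map $W:\mathbb R^n\to\mathbb R^n$ with $W(a)=0$ and*

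$$|\langle r,W(p)\rangle-1|\le\frac{|H_\tau(p)-c|}{d}\tag{15}$$

*for all $p$ and all supergradients $r$ of $H_\tau$ at $p$.*

**Proof.** Let $k=2^n$ and $\delta=\Gamma d$, with $\Gamma$ from Lemma 2. Put $p_0=a$ and $w_0=0$. Call a tuple $(p_1,\dots,p_k)$ of points of $\mathbb R^n$ *good at level $c$* if there are $w_1,\dots,w_k\in\mathbb R^n$ such that

$$\|w_i-w_j\|\le\frac{\|p_i-p_j\|}\delta\qquad(0\le i,j\le k),\tag{16}$$

$$|\langle r,w_i\rangle-1|\le\frac{|H_\tau(p_i)-c|}\delta\qquad(1\le i\le k,\ \ r\text{ a supergradient at }p_i).\tag{17}$$

Let $Z$ be the set of levels at which some tuple is not good.

*Step 1: $Z$ is small.* Goodness is a first-order condition. By definable choice, there are maps $p_i(c)$, jointly definable in $(\tau,a,d,c)$, such that $(p_1(c),\dots,p_k(c))$ is not good at level $c$ whenever $c\in Z$. For $c\notin Z$, set $p_i(c)=a$.

Apply Lemma 5, with parameter $(\tau,a,d)$, to the following functions of $c$:

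- the coordinates of $p_i(c)-p_j(c)$, for $0\le i,j\le k$;
- the functions $H_\tau(p_i(c))-c$, for $1\le i\le k$.

Outside a uniformly bounded number of intervals of length $\delta$, each of these functions $u$ is differentiable and satisfies $|u'|\le|u|/\delta$. Fix $c$ outside these intervals and put $w_i=p_i'(c)$. Then (16) holds.

If $r$ is a supergradient at $p_i(c)$, then

$$H_\tau(p_i(c+s))-H_\tau(p_i(c))\le s\langle r,w_i\rangle+o(|s|).$$

The left side is differentiable at $s=0$. Using both signs of $s$, we find

$$\langle r,w_i\rangle-1=\frac{\mathrm d}{\mathrm dc}\big(H_\tau(p_i(c))-c\big),$$

which gives (17). The chosen tuple is therefore good, so $c\notin Z$. Since $\delta=\Gamma d$, the set $Z$ is covered by a uniformly bounded number $\nu_0$ of intervals of length $d$.

*Step 2: construction of $W$.* Fix $c\notin Z$. Let $\mathcal K(p)$ be the set of $w$ such that $\|w\|\le\|p-a\|/\delta$ and

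$$|\langle r,w\rangle-1|\le|H_\tau(p)-c|/\delta\quad\text{for all supergradients }r\text{ at }p.$$

These sets are compact and convex. Every tuple is good at level $c$, so they are nonempty and admit a $(1/\delta)$-Lipschitz selection on any $k$ points. Lemma 2 gives a selection $W$ on $\mathbb R^n$ with Lipschitz constant $\Gamma/\delta=1/d$. It satisfies $W(a)=0$, and it satisfies (15) because $\delta\ge d$. $\square$

**Lemma 6.** *Under Assumption 1, there is an integer $\nu_0$, depending only on $\mathcal F$, with the following property. For every admissible $H$, every $a\in\mathbb R^n$ and every $\eta>0$, there is a set $Z$, covered by at most $\nu_0$ intervals of length $100\eta$, such that*

$$H(p)\notin Z\ \text{ and }\ \|p-a\|\le T\sqrt\eta\quad\Longrightarrow\quad H(\mathrm{Run}(H,p,T))\le H(p)-\eta.$$

**Proof.** Every admissible function has the form $E+\frac\sigma2\|\cdot\|^2+\langle z,\cdot\rangle+\text{const}$, however many proximal terms it contains. By Proposition 1(i), the admissible functions of all members of $\mathcal F$ therefore lie in one definable family. Apply Theorem 1 to this family with $d=100\eta$.

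Let $c=H(p)\notin Z$, let $W$ be the corresponding field, and put $W_t=W(\bar p_t)$. Suppose that the run decreases $H$ by less than $\eta$. By Lemma 4, $|H(\bar p_t)-c|\le\eta$. By (11), $r_t$ is a supergradient at $\bar p_t$. Hence (15) gives

$$\sum_{t=0}^{T-1}\langle r_t,W_t\rangle\ge0.99\,T.\tag{18}$$

On the other hand, $r_t=v_t-v_{t+1}$ and $v_0=0$. Summation by parts gives

$$\sum_{t=0}^{T-1}\langle r_t,W_t\rangle=\sum_{t=1}^{T-1}\langle v_t,W_t-W_{t-1}\rangle-\langle v_T,W_{T-1}\rangle.$$

By (13), $\|W_t-W_{t-1}\|\le10\sqrt\eta/d$. Since $\bar p_0=p$ and $W(a)=0$, we also have $\|W_{T-1}\|\le11T\sqrt\eta/d$. With $\|v_t\|\le4\sqrt\eta$, the right side is at most

$$\frac{(40+44)T\eta}{d}=0.84\,T.$$

This contradicts (18). $\square$

Algorithm 2 crosses the exceptional levels by passing to a smaller scale. The next lemma bounds the cost of doing so. By a *step* we mean one iteration of Algorithm 1 or one call of Algorithm 2 with $j=0$.

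**Lemma 7.** *Let $J\ge1$. The call $\mathrm{Descend}(E,a,J)$ ends at a point $p$ satisfying*

$$E(p)+\tfrac12B^{-2J}\|p-a\|^2\le E(a).\tag{19}$$

*If it returns $p$, then $E(p)\le E(a)-\gamma^2B^{2J}$. If it halts at $p$, then $\|r(p)\|\le2(J+1)\gamma$. It takes at most $5B^{2J+2}$ steps. Under Assumption 1(ii), it takes at most $4B^{J+3}$ steps if $B\ge202\nu_0$.*

**Proof.** We first show by induction on $j$ that a call $\mathrm{Descend}(H,a,j)$ either halts or returns a point at which $H\le H(a)-\gamma^2B^{2j}$. For $j=0$, this follows from (12).

For $j\ge1$, put $\eta=\gamma^2B^{2j-2}$ and $T=2B^{j+1}$. Each completed pass of the loop decreases $H'$ by at least $\eta$, by the test in step 2° or by the induction hypothesis. Since $H\le H'$ and $H'(a)=H(a)$, at most $B^2$ passes are begun. This proves the claim.

At the start of each pass,

$$\tfrac12B^{-2j}\|p-a\|^2=H'(p)-H(p)\le H(a)-H(p)<\gamma^2B^{2j}.$$

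Therefore

$$\|p-a\|\le\sqrt2\,\gamma B^{2j}\le T\sqrt\eta.\tag{20}$$

If the top call returns, (19) is the inequality $H'(p)\le H'(a)$. Suppose instead that it halts, and let $\mathrm{Descend}(H_j,a_j,j)$, $0\le j\le J$, be the active calls. Then $H_J=E$, $a_J=a$, and the halting point is $a_0$. We have

$$H_{j-1}(a_{j-1})\le H_{j-1}(a_j)=H_j(a_j),$$

so $H_0(a_0)\le E(a)$. This implies (19), because $H_0\ge H_{J-1}$. Moreover, (20) gives

$$\|a_0-a_j\|\le\sqrt2\,\gamma\sum_{i=1}^jB^{2i}\le2\gamma B^{2j}.$$

Consequently,

$$\|r(a_0)\|\le\|r_{H_0}(a_0)\|+\sum_{j=1}^JB^{-2j}\|a_0-a_j\|\le2(J+1)\gamma.$$

Let $N_j$ be the largest number of steps in a call of level $j$. Then $N_0=1$ and $N_j\le2B^{j+3}+B^2N_{j-1}$. Dividing by $B^{2j}$ and summing gives $N_J\le(1+4B^2)B^{2J}\le5B^{2J+2}$.

Now let Assumption 1(ii) hold. Within one call, $H'$, $a$ and $\eta$ are fixed, so Lemma 6 supplies a single set $Z$. By (20), a recursive call is made only when $H'(p)\in Z$. The values $H'(p)$ at the starts of different passes are at least $\eta$ apart, so at most $101\nu_0$ of them lie in $Z$. Thus

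$$N_j\le2B^{j+3}+101\nu_0N_{j-1}.$$

For $B\ge202\nu_0$, induction gives $N_j\le4B^{j+3}$. $\square$

**Theorem 2.** (Complexity) *Let Assumption 1(i) hold, and let $x^0\in\operatorname{dom}f$ and $\varepsilon>0$. Algorithm 3 outputs an $\varepsilon$-critical point $x$ with $\Delta:=\Phi(x^0)-\Phi(x)\ge0$. Put*

$$X=2+\frac{\sqrt{L\Delta}}{\varepsilon}.$$

*There is an absolute constant $C$ for which the following statements hold.*

(i) *We have $\|x-x^0\|\le C(\varepsilon/L)X^2\log^2X$, and the number of evaluations is at most $CX^2\log^8X$.*

(ii) *If Assumption 1(ii) also holds, the number of evaluations is at most*

$$C_0+CX\log^7X,$$

*where $C_0$ depends only on $\mathcal F$.*

**Proof.** By Lemma 7, a call with index $J$ that returns decreases $E$ by at least $\varepsilon^2J^{2J-2}/324$. Since $E$ is bounded below, a halt occurs at some index $K$. At the halting point $p=P(\bar x)$,

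$$\|r(p)\|\le\frac{2(K+1)\varepsilon}{18K}\le\frac\varepsilon6,\qquad\text{so}\qquad\|x-\bar x\|\le\varepsilon.\tag{21}$$

By (10), $x$ is $\varepsilon$-critical. By (10) and (19), the total decrease of $E$ lies in $[0,\Delta/4]$.

If $K\ge3$, the call with index $K-1$ returned. Hence $(K-1)^{K-2}\le9\sqrt\Delta/\varepsilon\le13X$. Since $K^{K-2}\le e(K-1)^{K-2}$, we obtain

$$K^{K-2}\le36X,\qquad K\log K=O(\log X).\tag{22}$$

These bounds also hold for $K=2$.

By (19), the call with index $J$ moves $p$ by at most $J^J\sqrt{\Delta/2}\le J^JX\varepsilon$. By (22), the total movement is $O(\varepsilon X^2\log^2X)$. The distance bound in (i) follows from (21) and the Lipschitz continuity of $P^{-1}$.

Every run has length at most $2K^{K+1}$, so $\ell=O(\log X)$. Each step therefore uses $O(\log^2X)$ evaluations. By Lemma 7 and (22), the number of steps is $O(K^{2K+2})=O(X^2\log^6X)$. This proves (i).

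Under Assumption 1(ii), the calls with $J<202\nu_0$ use at most $C_0$ evaluations in total, where $C_0$ depends only on $\nu_0$. The remaining calls take at most

$$\sum_{J\le K}4J^{J+3}=O(K^{K+3})=O(X\log^5X)$$

steps. This proves (ii). $\square$

The bound involves the actual decrease $\Delta$, which is small near the limit. We can therefore combine it with the KL inequality.

**Theorem 3.** (Global convergence and rates) *Let Assumption 1 hold, let $x^0\in\operatorname{dom}f$, and define $x^i=\mathrm{Solve}(x^{i-1},2^{-i})$ for $i\ge1$. Suppose that $\{x^i\}$ has a cluster point $x^*$. Then $0\in\partial\Phi(x^*)$, $\sum_i\|x^{i+1}-x^i\|<\infty$, and $x^i\to x^*$. Let $x_{(N)}$ be the last output available after $N$ evaluations.*

(i) *If $\alpha\in(1/2,1)$ is a KL exponent at $x^*$, then*

$$\Phi(x_{(N)})-\Phi(x^*)=\tilde O\big(N^{-\frac2{2\alpha-1}}\big),\qquad\|x_{(N)}-x^*\|=\tilde O\big(N^{-\frac{2(1-\alpha)}{2\alpha-1}}\big).$$

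(ii) *If (6) holds with $\alpha=1/2$ and $M=(2\mu)^{-1/2}$, then for all large $i$ we have $\Phi(x^i)-\Phi(x^*)\le4^{-i}/(2\mu)$, and computing $x^{i+1}$ from $x^i$ takes at most $C_0+CY\log^7Y$ evaluations, where $Y=2+\sqrt{2L/\mu}$.*

*In all cases, $\Phi(x_{(N)})-\Phi(x^*)=o(N^{-2})$.*

**Proof.** The values $\Phi(x^i)$ are nonincreasing. By (21), $x^i$ minimizes (7) for a point $\bar x^i$ with $\|x^i-\bar x^i\|\to0$. Testing $u=x^*$ gives

$$\Phi(x^i)\le\Phi(x^*)+\tfrac34\|x^*-\bar x^i\|^2.$$

Along a subsequence converging to $x^*$, this inequality and lower semicontinuity give $\Phi(x^i)\to\Phi(x^*)$. By monotonicity, $e_i:=\Phi(x^i)-\Phi(x^*)$ decreases to zero. Since $x^i$ is $2^{-i}$-critical, $0\in\partial\Phi(x^*)$.

Let $\alpha$, $M$ and $U$ be as in Lemma 1, and put $s=1-1/(2\alpha)\in[0,1/2)$. If $i$ is large and $x^i\in U$, then

$$e_i\le(M2^{-i})^{1/\alpha}.\tag{23}$$

The next call has $\Delta\le e_i$, and hence $X=O(2^{si})$. By Theorem 2(i), there is a constant $C'$, independent of $i$, such that

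$$\|x^{i+1}-x^i\|\le C'i^2\,2^{-(1-2s)i}.\tag{24}$$

The right side of (24) is summable. Choose a ball in $U$ centered at $x^*$. Then choose a large $i_0$ such that both $\|x^{i_0}-x^*\|$ and the tail of this series from $i_0$ are less than half the radius. By induction, $x^i\in U$ for all $i\ge i_0$. Thus (23) and (24) hold for all large $i$. The sequence has finite length and converges to $x^*$. Since $1-2s=(1-\alpha)/\alpha$,

$$\|x^i-x^*\|=O\big(i^2\,2^{-i(1-\alpha)/\alpha}\big).\tag{25}$$

(i) Here $s>0$. By Theorem 2(ii), the first $i+1$ calls use $O(i^72^{si})$ evaluations. If $x_{(N)}=x^i$, then $N=O(i^72^{si})$. Either $2^{si}\ge N$ or $i=O(\log N)$, so in both cases $2^{-si}=O(N^{-1}\log^7N)$. That is,

$$2^{-i}=\tilde O\big(N^{-\frac{2\alpha}{2\alpha-1}}\big).$$

Substitution into (23) and (25) gives the two rates.

(ii) In the original units, (23) reads $e_i\le4^{-i}/(2\mu)$. The next call therefore has $X\le Y$, and Theorem 2(ii) applies.

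Finally, a KL exponent can always be increased within $[1/2,1)$. Hence (i) applies for some $\alpha<1$, and $2/(2\alpha-1)>2$. $\square$

## 4. Applications

We now specialize the results to the two models of the introduction and compare them with fixed inertia.

### 4.1. Signal Recovery

In (1), $G$ is a quadratic polynomial in $n$ variables, and $f$ is semialgebraic jointly in $(\kappa,x)$. All instances with $n$ unknowns therefore lie in one semialgebraic family. The subproblem (7) is solved by half thresholding [1].

For $A\ne0$ and $x^0=0$, we have $L=\|A\|^2$ and $\Delta\le\|b\|^2/2$. By Theorem 2, an $\varepsilon$-critical point is found within

$$C_0(n)+\tilde O\left(1+\frac{\|A\|\,\|b\|}{\varepsilon}\right)\tag{26}$$

evaluations, uniformly in $A$, $b$ and $\kappa$. The objective is coercive, so the cluster point required in Theorem 3 exists.

The bound (26) also holds when the penalty is replaced by $\kappa\|x\|_0$, a sparsity constraint or a rank constraint. These choices are semialgebraic and lower semicontinuous.

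### 4.2. SCAD Penalty Problem

For $\kappa>0$ and $\varrho>2$, the SCAD penalty is

$$\rho(t)=\int_0^t\min\left\{\kappa,\frac{(\varrho\kappa-s)_+}{\varrho-1}\right\}\mathrm ds.$$

It is piecewise quadratic in $t$ and semialgebraic jointly in $(t,\kappa,\varrho)$. Hence (26) holds for (2), uniformly in the data and in both penalty parameters.

Suppose that the outputs have a cluster point, as they do when $A$ has full column rank, and that (6) holds there with $\alpha=1/2$ and $M=(2\mu)^{-1/2}$. By Theorem 3(ii), each halving of the tolerance eventually costs $C_0(n)+\tilde O(1+\sqrt{L/\mu})$ evaluations. No local convexity or strict complementarity is needed.

### 4.3. Comparison with Fixed Inertia

The rates (4) are attained by NIP-ADMM. Take $n=1$, $A=0$, $f(x)=x^{2q}$ with an integer $q\ge2$, and a proximal weight $S>0$. For any $\theta\in[0,1]$, the $x$-update of [10] and (5) give

$$x^{k+1}+\frac{2q}S(x^{k+1})^{2q-1}=\bar x^k,\qquad \bar x^{k+1}=\bar x^k-(1+\theta)\frac{2q}S(x^{k+1})^{2q-1}.$$

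From a small positive starting point, $\bar x^k$ decreases to zero and $x^{k+1}/\bar x^k\to1$. The increments of $(\bar x^k)^{2-2q}$ then tend to a positive constant. Hence $f(x^k)$ has exact order $k^{-q/(q-1)}$, which is (4) with $\alpha=1-1/(2q)$. On the same problem, Theorem 3 gives $\tilde O(N^{-2q/(q-1)})$.

The classical complexity bound is also attained within a single semialgebraic family. Let $f$ be the indicator function of $[0,R]$, let $G(x)=-2\varepsilon x$, and start at $x^0=0$. The only $\varepsilon$-critical point is $R$, and $\Delta=2\varepsilon R$. The proximal gradient method with step $1/(2L)$ needs at least $L\Delta/(2\varepsilon^2)$ iterations to reach it.

## 5. Conclusion

We constructed an inertial proximal method with a square-root speed-up for problem (3) when the objective is bounded below and the data are definable in a polynomially bounded o-minimal structure. If its outputs have a cluster point, they converge to a critical point, and the exponents of the standard sublinear KL rates are doubled, up to logarithms.

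The result is theoretical, and we report no numerical experiments. The constant $C_0$ is not estimated and may grow very quickly with the dimension, so there is no conflict with the dimension-free lower bounds in [16,17]. We do not claim that the rates are optimal among all first-order methods. It remains open whether the nested proximal terms can be removed, and whether the rates hold in o-minimal structures that contain the exponential function, where Lemma 5 fails.
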